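# Undecidability and Universality of Optimal Policies in Inventory Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic inventory routing in continuous time under the long-run average cost criterion, with constant demand rates, storage limits, a vehicle capacity, and no holding costs. We show that every dynamical system defined by finitely many rational polytopes can be realized by the schedules that attain an explicit lower bound in a rational instance with all distances equal to 1. Consequently, with a fixed set of customers and one storage limit as the only input, it is undecidable whether the bound is attained and whether an optimal cyclic schedule exists. If one distance is slightly shortened, it is undecidable whether one specified cyclic schedule is optimal. We also give rational instances in which the primal infinite linear program of Adelman and Klabjan has no computable optimal solution, or the dual has no semialgebraic one.

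*MSC 2020 subject classification.* Primary: 90B05. Secondary: 03D35, 90C40, 90C60.

*Keywords.* Inventory routing, generalized joint replenishment, cyclic schedule, infinite linear programming, undecidability.

## 1 Introduction

> … we are still facing profound gaps in our structural understanding of optimal such policies as well as in their surrounding computational questions. –Segev (2025), on dynamic replenishment policies

Most work on coordinated replenishment optimizes over a convenient class of cyclic schedules. Adelman and Klabjan (2005) instead studied the true optimum, in a model that covers both joint replenishment and inventory routing. They proved that an optimal policy exists and that its cost is the common value of two infinite linear programs. They proposed the dual solution as a certificate with which to verify that a schedule is optimal. They also asked whether some optimal policy always splits into independent cyclic schedules.

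Later work pursued this approach. Klabjan and Adelman (2007) gave a convergent algorithm that approximates the dual solution by piecewise linear ridge functions, and Adelman and Klabjan (2012) made it practical. It is natural to hope that, for rational data, optimal policies have a simple structure and some finite computation proves their optimality.

We show that both hopes fail in the model of Adelman (2003), which has storage limits and a vehicle capacity but no holding costs. They fail even when a trip costs one unit plus one unit per stop, or differs from this by one shortened distance. There are three main contributions.

- We prove a universality theorem. For every dynamical system given by finitely many rational polytopes, there is a rational instance with unit costs that attains an explicit lower bound exactly when the system has an orbit. A cyclic schedule attains the bound exactly when the system has a periodic orbit.
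- We show that it is undecidable whether the optimal cost equals this bound, and whether an optimal cyclic schedule exists. The customers, costs, demand rates and vehicle are fixed. The only input is the size of one tank.
- With one shortened distance, we show that it is undecidable whether a specified cyclic schedule is optimal. No sound system of finite, algorithmically checkable certificates covers all optimal cyclic schedules.

The construction has three further consequences.

- The smallest tank that permits the lowest cost can be a noncomputable number.
- There are rational instances with no computable primal optimal solution, and others with no semialgebraic dual optimal solution.
- When an optimal cyclic schedule exists, its number of replenishments has no computable bound in terms of the data.

The published lower bounds that we know for related models are complexity-theoretic; see Table 1. The closest in method is the proof by Fotakis et al. (2026) that pinwheel scheduling is PSPACE-complete, which starts from the periodic satisfiability problem of Orlin (1981). That proof also uses rigid jobs to fix a calendar up to reflection, and stores consecutive states in two banks of movable jobs. Its state space is finite. Here a visit time stores a real number, and a full vehicle enforces a linear equation. For undecidability in stochastic models of operations research, see Gamarnik (2007).

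The computability techniques in Section 3 are adaptations of known ones. Encoding stacks by affine maps follows Moore (1990) and Koiran et al. (1994). Using recursion to force correct computation from arbitrary configurations is due to Hooper (1966); see also Kari and Ollinger (2008) and Jeandel (2012). Undoing a computation from its history is due to Bennett (1973). Making a simulation contract by rescaling follows Blondel et al. (2001). The new step is to realize such systems in an inventory model, with an error bound that holds against every feasible schedule.

### 1.1 How a Full Vehicle Enforces an Equation

Consider an item with demand rate $\lambda$ and storage limit $\lambda(1+w)$, where $w>0$ is small. Visit it at times $-2,\,-1,\,wy,\,1,\,2$. Suppose the first, third and fifth visits each deliver a whole tank. The tank must then be empty just before them, so the visits at times $-1$ and $1$ deliver, respectively,

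$$\lambda(1-w+wy)\qquad\text{and}\qquad \lambda(1-w-wy). \tag{1}$$

The stock just after time $-1$ is $\lambda(1+wy)$, and just before time $1$ it is $\lambda w(1+y)$. Hence the pattern is feasible exactly when $|y|\le1$.

Thus the displacement of the middle visit is a real variable, shared by all items served on that trip. Now let one vehicle at time $1$ serve several such items, some with their middle visit near time $0$ and others near time $2$. By (1), the vehicle is full exactly when the old and new variables satisfy a linear equation. The main work is to design capacities for which no schedule can gain by leaving this pattern.

### 1.2 Outline

Section 2 gives the model and the main results. Section 3 studies a general class of polyhedral systems. Section 4 realizes these systems by inventory routing. Section 5 derives the results on cyclic schedules and the infinite linear programs.

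## 2 Problem Description

There is a finite set $\mathcal I$ of items, or customers. Item $i$ is consumed at rate $\lambda_i>0$ and has storage limit $\overline X_i<\infty$. A replenishment is instantaneous and delivers a vector $a$ of total size $|a|\le\overline A<\infty$, at cost $C_{\operatorname{supp}(a)}$. Holding costs are zero. A *schedule* is a sequence of stocks, deliveries and waiting times satisfying

$$x_{n+1}=x_n+a_n-\lambda t_n,\qquad x_n+a_n\le\overline X,\qquad |a_n|\le\overline A,\qquad x_n,a_n,t_n\ge0 .$$

Several replenishments may occur at the same instant. The cost of a schedule is

$$\limsup_{N\to\infty}\ \frac{\sum_{n=0}^N C_{\operatorname{supp}(a_n)}}{\sum_{n=0}^N t_n}.$$

We also use two-sided schedules, indexed by $\mathbb Z$. A schedule is *cyclic* if it is periodic. It is *decomposable* if it is a superposition of cyclic schedules for the classes of a partition of $\mathcal I$.

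Let $K$ be the set of feasible pairs $(x,a)$ in which some coordinate of $x$ is zero. Put $\tau(x,a)=\min_i(x_i+a_i)/\lambda_i$ and $s(x,a)=x+a-\lambda\tau(x,a)$. The primal program, over finite measures $\mu\ge0$ on $K$, is

$$\min\Big\{\int C_{\operatorname{supp}(a)}\,d\mu:\ \int\tau\,d\mu=1,\ \ x\text{ and }s(x,a)\text{ have the same distribution under }\mu\Big\}. \tag{P}$$

The dual, over real $\rho$ and bounded measurable $u$, is

$$\max\big\{\rho:\ \rho\,\tau(x,a)+u(x)-u(s(x,a))\le C_{\operatorname{supp}(a)}\ \text{ on }K\big\}. \tag{D}$$

Adelman and Klabjan (2005, Theorems 1–3) prove that the minimum cost $J^*$ is attained and is independent of $x_0$, and that (P) and (D) both have optimal solutions of value $J^*$.

*Unit costs* are $C_I=1+|I|$. These are major/minor costs, and they are also traveling salesman costs when all distances equal 1. *Near-unit costs* arise when the distance between one pair of customers is lowered to $1-\eta$, for a rational $\eta\in(0,1)$. A trip that serves both then saves $\eta$.

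A *one-tank family* consists of fixed rational data, except that one item has storage limit $X'+\theta X''$. Here $X',X''>0$ are rational and $\theta\in[0,1]$. We write $J^*(\theta)$ for the optimal cost.

**Table 1: Lower bounds for related models.**

| Source | Model | Result |
|---|---|---|
| Cohen-Hillel and Yedidsion (2018); Tuisov and Yedidsion (2020) | joint replenishment, one reorder interval per item | strongly NP-hard |
| Schulz and Telha (2020) | joint replenishment, two items | as hard as factoring |
| Baller et al. (2020) | discrete-time inventory routing with easy routing | NP-hard and pinwheel-hard variants |
| Fotakis et al. (2026) | pinwheel scheduling | PSPACE-complete |
| This paper | one-tank families, unit or near-unit costs | undecidable |

A real number is *lower* (*upper*) *semicomputable* if it is the supremum (infimum) of a computable sequence of rationals. It is computable exactly when it is both.

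**Theorem 1.** *Let $0<\alpha\le\beta<1$, with $\alpha$ lower and $\beta$ upper semicomputable. There are a one-tank family with unit costs and a rational $\rho_0$ such that:*

*(a) if $\theta<\alpha$, then $J^*(\theta)>\rho_0$;*

*(b) if $\alpha\le\theta\le\beta$, then $J^*(\theta)=\rho_0$ and no cyclic or decomposable schedule is optimal;*

*(c) if $\theta>\beta$, then $J^*(\theta)=\rho_0$ and some cyclic schedule is optimal.*

**Theorem 2.** *Let $\beta\in(0,1)$ be upper semicomputable. There are a one-tank family with near-unit costs and a rational cyclic schedule, feasible for every $\theta$, that is optimal if and only if $\theta\le\beta$.*

**Corollary 1.** *For each of the following questions there is a fixed one-tank family in which no algorithm answers it for all rational $\theta$:*

*(a) with unit costs, whether $J^*(\theta)$ equals a fixed rational number;*

*(b) with unit costs, whether an optimal cyclic schedule exists;*

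*(c) with near-unit costs, whether a fixed cyclic schedule is optimal.*

Call a measure *computable* if an algorithm approximates, to any requested accuracy, the integral of any given continuous, rational, piecewise linear function. A function is *semialgebraic* if its graph is a Boolean combination of finitely many real polynomial inequalities. This includes all piecewise polynomial functions with finitely many polyhedral pieces.

**Theorem 3.** *(a) There is a rational instance with unit costs in which no optimal solution of (P) is computable.*

*(b) There is a rational instance with near-unit costs that has a rational optimal cyclic schedule, but in which no optimal solution of (D) has a semialgebraic $u$.*

## 3 General Polyhedral Systems

### 3.1 Formulation

For $\xi\in\mathbb R^d$, call $z(\xi)=\xi_1$ its *level* and $f(\xi)=\xi_2$ its *flag*.

**Definition 1.** *A **polyhedral system** is a nonempty finite union $\Gamma$ of rational polytopes in $[0,1]^d\times[0,1]^d$ such that $z(\xi')=z(\xi)$ and $f(\xi)\in\{0,1\}$ for all $(\xi,\xi')\in\Gamma$. An **orbit** is a sequence $(\xi^k)_{k\in\mathbb Z}$ with $(\xi^k,\xi^{k+1})\in\Gamma$ for every $k$.*

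Any nonempty relation on a cube given by finitely many rational polytopes takes this form after two zero coordinates are prepended. The level is constant along an orbit.

We use the following compactness fact. Take bounded finite sequences whose lengths tend to infinity and whose consecutive pairs approach $\Gamma$ uniformly. After centering, a subsequence converges coordinatewise to an orbit.

### 3.2 Two Systems That Compute

A subset of $[0,1]$ is *effectively open* if it is the intersection of $[0,1]$ with the union of an algorithmically enumerable list of rational open intervals. We take these intervals inside $[-1,2]$. Fix a set $Z\subseteq[0,1]$ with effectively open complement, and an effectively open set $O\subseteq Z$.

A stack over the alphabet $\{0,\dots,N-1\}$ is stored as a number $v\in[0,1]$. Pushing $c$ replaces $v$ by $(v+2c)/(2N-1)$. These maps have disjoint closed images. The top symbol is $c$ when $v$ lies in the $c$th image, and popping applies the inverse map. A number outside all the images has no top symbol. A finite control is stored as a coordinate with finitely many rational values.

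A *tester* is a deterministic machine with a finite control, finitely many stacks, and two registers $z^-,z^+\in[-1,2]$. The registers are rescaled to $[0,1]$ when used as coordinates. An instruction changes the control state and may push a symbol, pop a specified symbol, or move a register halfway to $-1$ or to $2$. Thus the instructions are injective rational affine maps on pairwise disjoint boxes.

The tester never halts and never pops a symbol that it has not pushed. Its sequence of instructions is therefore independent of the initial contents of its stacks and registers. It has control states *reject* and *accept*, and we require two properties for all initial contents.

- **(T1)** In state *reject*, $[z^-,z^+]$ is disjoint from $Z$. In state *accept*, $[z^-,z^+]\cap[0,1]\subseteq O$.
- **(T2)** For each $z\in[0,1]\setminus Z$ there is a step, independent of the initial contents, at which the state is *reject* and $z^-<z<z^+$. The same holds for each $z\in O$ with the state *accept*.

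A tester exists. Two stacks simulate a Turing machine, which enumerates each interval $(l,r)$ of either list together with each sufficiently large integer $N$. In $N$ moves, a register can be brought within $3\cdot2^{-N}$ of any rational target in $[-1,2]$, whatever its content. The tester aims $z^-$ at $l+4\cdot2^{-N}$ and $z^+$ at $r-4\cdot2^{-N}$, and then enters the appropriate state.

An orbit has no initial state, so it need not represent a correctly started computation. The next proof forces it to contain such computations.

**Proposition 1.** *There is a polyhedral system whose orbits have exactly the levels in $Z$, and whose periodic orbits have exactly the levels in $O$.*

*Proof.* Add to the tester a constant coordinate $z$, a zero flag, a history stack, a call stack, and two stacks over $\{1,\#\}$. The *height* of one of the last two is the number, possibly infinite, of 1s that can be popped from it in succession. Consider the following recursive procedure on these two stacks.

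**Run**$(S,S')$:

1. Push $\#$ on $S'$. Save the tester's control state on the call stack, and put the tester in its initial control state.
2. While the top of $S$ is 1: pop $S$; call **Run**$(S',S)$; push 1 on $S'$; execute one instruction of the tester and push its name on the history stack.
3. While the top of $S'$ is 1: pop $S'$; call **Run**$(S',S)$; push 1 on $S$; pop a name from the history stack and undo that instruction.
4. Pop $\#$ from $S'$, restore the saved control state, and return.

The call stack also holds return addresses, each pointing into loop 2 or loop 3. The finite control records which stack is currently $S$. An impossible operation blocks the run.

We add two rules for an instruction executed in loop 2. If it leads to *reject*, the run continues only if $z\le z^-$ or $z\ge z^+$. If it leads to *accept* and $z^-\le z\le z^+$, the run may, but need not, *restart*. A restart keeps $z$ and sets all other coordinates to a fixed rational configuration, at line 1, with $S$ of infinite height.

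Every elementary move is a rational affine map on a rational polytope. Let $\Gamma$ be the union of their graphs.

The *budget* of a call is the height of $S$ on entry. Suppose no block or restart occurs. By induction on $N$, a call with finite budget $N$ executes the first $N$ instructions of the tester, undoes them, and returns with all stacks and registers restored. Indeed, its own calls have budgets $0,\dots,N-1$ and then $N-1,\dots,0$. A call with infinite budget executes the tester forever and makes calls of every finite budget.

We claim that *every infinite run without restarts, from any configuration, makes calls with arbitrarily large finite budgets.* Suppose not. Then all calls made during the run have finite, uniformly bounded budgets, and they all return.

Consider the invocation in progress at the start. It cannot stay in loop 2, where successive budgets increase, or in loop 3, where they decrease. So it returns into a loop of an outer invocation. The same argument applies to that invocation, and so on.

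Let $N_j$ be the height of $S$ when the $j$th of these invocations returns. This stack is the $S'$ of the next invocation, which therefore makes at least $N_j$ complete passes through loop 3. Hence $N_j$ is finite, and if $N_j\ge1$ a call of budget at least $N_j-1$ occurs. That invocation also pushes at least $N_j+1$ ones on its own $S$ in loop 3. The extra one comes from the resumed pass: directly if it resumes in loop 3, and through the push on $S'$ if it resumes in loop 2. Thus $N_{j+1}\ge N_j+1$, so the budgets are unbounded. This proves the claim.

Now take an orbit of level $z\notin O$. After a restart, every execution of the tester is correctly started, so (T1) forbids a second restart. The orbit therefore has an infinite tail without restarts. By the claim and (T2), $z\in Z$. The tail also has infinitely many different states, so the orbit is not periodic.

Conversely, let $z\in Z$. The run from the restart configuration never blocks, by (T1), and compactness gives an orbit of level $z$. If $z\in O$, then (T2) eventually permits a restart, which gives a periodic orbit. □

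The second system raises its flag only after earning rewards. The rewards are so small that faking them by errors is unprofitable.

**Proposition 2.** *Let $\beta\in(0,1)$ be upper semicomputable. There is a polyhedral system $\Gamma$ with:*

*(a) a constant rational orbit of level 0 and flag 0;*

*(b) for every $z\in(\beta,1]$, a periodic orbit of level $z$ on which the flag is sometimes 1;*

*(c) a Lipschitz function $\varphi:\mathbb R^d\to\mathbb R$ and a constant $M$ such that*

$$f(\xi)\le\varphi(\xi)-\varphi(\xi')+M\,(z(\xi)-\beta)^+\qquad\text{for all }(\xi,\xi')\in\Gamma. \tag{2}$$

*Proof.* Take a tester for $Z=[0,1]$ and $O=(\beta,1]$. Its configuration, together with $z$, is a point $v$ of a unit cube. Let $v_0(z)$ be an initial configuration whose other coordinates are fixed rationals.

The instructions extend to a continuous, rational, piecewise linear self-map $G$ of the cube. To obtain it, triangulate the cube so that their disjoint domains are subcomplexes, and interpolate. Define

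$$F(v)=\max\{0,\min\{z-z^-,\ z^+-z,\ \kappa(v)\}\},$$

where $\kappa$ is a continuous, rational, piecewise linear function of the control coordinate that is 1 at *accept* and 0 at the other states. By (T1) and (T2), $F(G^j(v_0(z)))>0$ for some $j$ if and only if $z>\beta$.

On the polytope of points $\omega=(\sigma,\sigma v)$ with $0\le\sigma\le1$, put

$$\hat G(\omega)=(\sigma,\sigma G(v)),\qquad \hat F(\omega)=\sigma F(v).$$

These maps are continuous, piecewise linear and positively homogeneous. Let the integer $\Lambda\ge1$ be a Lipschitz constant for both in the maximum norm.

The states of $\Gamma$ are $\xi=(z,f,\nu,\omega)$, where $\nu\in[0,1]$ accumulates rewards. The transitions are

$$z'=z,\qquad f\in\{0,1\},\qquad \nu'\le\nu+\hat F(\omega)-f,\qquad \omega'\in\Big\{\frac{\hat G(\omega)}{2\Lambda},\ (1,v_0(z))\Big\}.$$

For (a), take $z=f=\nu=0$ and always choose the second value of $\omega'$.

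For (b), start at $(1,v_0(z))$, choose the first value until $\hat F>0$, and then return to the start. For a large integer $N$, each such loop allows $\nu$ to increase by exactly $1/N$. After $N$ loops from $\nu=0$, raise the flag for one step and return $\nu$ to 0.

For (c), let

$$\Omega=\{(2\Lambda)^{-j}(1,G^j(v_0(z))):\ j\ge0,\ 0\le z\le\beta\},$$

and let $\Delta(\omega)$ be the distance from $\omega$ to $\Omega$. The function $\hat F$ vanishes on $\Omega$. The map $\hat G/(2\Lambda)$ sends $\Omega$ into itself and has Lipschitz constant $1/2$. Hence every transition satisfies

$$\hat F(\omega)\le\Lambda\Delta(\omega),\qquad \Delta(\omega')\le\tfrac12\Delta(\omega)+(z-\beta)^+ .$$

Together with $f\le\nu-\nu'+\hat F(\omega)$, these give (2) for $\varphi=\nu+2\Lambda\Delta(\omega)$ and $M=2\Lambda$. □

### 3.3 A Linear Recurrence

We next put a polyhedral system into a form that vehicles can enforce:

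$$Py^{k+1}-Qy^k=b+e^k,\qquad y^k,y^{k+1}\in[-1,1]^n . \tag{3}$$

Here $P$ and $Q$ are nonnegative integer $L\times n$ matrices and $b$ is an integer vector. Certain rows are designated *switch rows*, and $e^k$ may be any 0–1 vector supported on them. Write $\xi^k$ for the first $d$ coordinates of $y^k$.

**Lemma 1.** *For every polyhedral system $\Gamma$ there is a recurrence (3), in which $P$ has no zero column and row 1 is a switch row, with the following properties.*

*(a) Every orbit $(\xi^k)$ of level $z$ extends to a solution with $y_n^k\in\{0,z\}$ and $e_1^k=f(\xi^k)$. A periodic orbit extends to a periodic solution. A constant rational orbit of level 0 extends to a constant rational solution.*

*(b) If (3) holds up to error $\delta$ at steps $k$ and $k+1$, then $(\xi^k,\xi^{k+1})$ is within $O(\delta)$ of $\Gamma$, and*

$$e_1^k=f(\xi^k)+O(\delta),\qquad |y_n^{k+2}-y_n^k|=z(\xi^k)+O(\delta).$$

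*Proof.* Append to the state two coordinates $g_1,g_2\in\{0,z\}$, with transition $(g_1,g_2)\mapsto(g_2,z-g_1)$. This transition has period dividing 4, and it changes $g_1$ by $\pm z$ in two steps. The enlarged relation is a union of nonempty rational polytopes $\Pi_l$. Describe each by affine inequalities $h\le0$, scaled so that $|h|\le1$ when all arguments lie in $[-1,1]$.

Let $y^k$ contain an enlarged state $\zeta$, a proposed successor $\zeta'$, a selector $\chi_l$ for each polytope, and a slack $\sigma_h$ for each inequality of each polytope. At step $k$ impose the following:

- The flag of $\zeta$ and each $\chi_l$ equal coordinates of $e^k$. These are the switch rows, with the flag in row 1.
- $\sum_l\chi_l=1$.
- $h(\zeta,\zeta')+\chi_l=\sigma_h$ for each inequality $h$ of $\Pi_l$.
- The part $\zeta$ of $y^{k+1}$ equals the part $\zeta'$ of $y^k$.

Since $|\sigma_h|\le1$, the third condition says $h\le0$ when $\chi_l=1$, and imposes no restriction when $\chi_l=0$.

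Give every variable a companion, and require each pair to sum to zero in both $y^k$ and $y^{k+1}$. Substituting companions where needed and clearing denominators gives $P,Q\ge0$, with no zero column in $P$. Order the variables so that $y_n$ is the coordinate $g_1$ of $\zeta$. Part (a) follows.

For (b) we may assume that $\delta$ is small, since otherwise $|y_j^k|\le1+\delta$ makes the claims trivial. At each of the two steps some selector is $1+O(\delta)$. Thus $(\zeta,\zeta')$ violates the inequalities of that $\Pi_l$ by $O(\delta)$. The distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its inequalities (Hoffman, 1952). So $(\zeta,\zeta')$ is within $O(\delta)$ of $\Pi_l$. The claims follow from the remaining equations and the transition rule for $(g_1,g_2)$. □

## 4 Universality Proof for Inventory Routing

**Theorem 4.** (Universality) *For every polyhedral system $\Gamma$ there are a one-tank family with unit costs and a rational $\rho_0$ such that, for every $\theta\in[0,1]$:*

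*(a) $J^*(\theta)\ge\rho_0$, with equality if and only if $\Gamma$ has an orbit of level at most $\theta$;*

*(b) a cyclic schedule of cost $\rho_0$ exists if and only if $\Gamma$ has a periodic orbit of level at most $\theta$;*

*(c) every decomposable schedule of cost $\rho_0$ is cyclic.*

The proof translates in both directions. Lemma 3 writes any orbit of level at most $\theta$ into visit times, and Lemma 6 reads orbits back from them.

### 4.1 The Instance

Fix the recurrence of Lemma 1. For each parity $\pi\in\{0,1\}$ we name the following *routes*:

- a reset route $R_\pi$;
- equation routes $E_{0,\pi},E_{1,\pi},\dots,E_{L,\pi}$;
- variable routes $V_{1,\pi},\dots,V_{n,\pi}$.

Parity subscripts are read modulo 2. Route $E_{r,\pi}$ will enforce row $r$, while $E_{0,\pi}$ carries the remaining deliveries. These names do not restrict the controller, who may serve any subset of items.

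Choose an integer $B\ge3$ larger than all entries of $P$ and $Q$. Give each equation route and each variable route a weight $\gamma$ that is a power of $B$, so that all products $\gamma(E)\gamma(V)$ are distinct. For a small rational $\epsilon>0$, put $w_V=\epsilon/\gamma(V)$. The intended timetable is, for every $k\in\mathbb Z$,

$$R_k\text{ at time }2k,\qquad V=V_{j,k}\text{ at time }2k+w_Vy_j^k,\qquad E_{r,k}\text{ at time }2k+1. \tag{4}$$

Each item has a period $p_i$, an integer nominal size $m_i$, and a mean load $q_i$. Its demand rate is $\lambda_i=q_i/p_i$. The items designated *rigid* have $\overline X_i=q_i$. We first define the *small items*.

**Carriers.** For each $\pi$ and each positive entry of $P$ or $Q$ there is a carrier of parity $\pi$:

| Entry | Routes | Nominal size |
|---|---|---|
| $P_{rj}$ | $R_{\pi+1},\ E_{r,\pi+1},\ V_{j,\pi},\ E_{0,\pi}$ | $P_{rj}\,\gamma(E_{r,\pi+1})\,\gamma(V_{j,\pi})$ |
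| $Q_{rj}$ | $R_{\pi+1},\ E_{0,\pi+1},\ V_{j,\pi},\ E_{r,\pi}$ | $Q_{rj}\,\gamma(E_{r,\pi})\,\gamma(V_{j,\pi})$ |

A carrier has $p_i=1$, $q_i=m_i$ and $\overline X_i=m_i(1+w_i)$, where $w_i=w_{V_{j,\pi}}$. These are the items of Section 1.1. Every variable route has a carrier, because $P$ has no zero column. Put $H=\sum m_iw_i$, summed over all carriers.

**Clock.** One rigid item with $p_i=1$ and $q_i=m_i$ is on $R_0,E_{0,0},R_1,E_{0,1}$.

**Links.** For all $0\le r,r'\le L$, one rigid item with $p_i=2$ and $q_i=m_i$ is on $E_{r,0}$ and $E_{r',1}$.

**Tokens.** For each switch row $r$ and each $\pi$ there is a pair of rigid items with period 4 and a common nominal size $m$. Their mean loads are $m$ and $m-\epsilon\gamma(E_{r,\pi})$. Each of $E_{r,\pi}$ and $E_{0,\pi}$ serves one token of the pair, and it may be either one.

**Buffer.** One item with $p_i=2$, $q_i=m_i$ and $\overline X_i=m_i+2H$ is on $E_{0,0}$ and $E_{0,1}$.

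The clock, each link, each token pair and the buffer receive as nominal sizes distinct powers of $B$, different from all products $\gamma(E)\gamma(V)$. Let $\overline A$ be 100 times the total nominal size of the small items.

**Tags.** Each route has one more item, its *tag*, which has period 4 and is on no other route. The nominal size of the tag makes the nominal sizes on the route sum to $\overline A$. Its mean load $q$ is defined as follows.

- On a reset or variable route, $q$ is $\overline A$ minus the storage limits of the other items on the route.
- On $E=E_{r,\pi}$ with $r\ge1$, put $q=m+\sum m_iw_i-\epsilon\gamma(E)b_r$. Here $m$ is the nominal size of the tag, and the sum is over the carriers on $E$.
- On $E_{0,\pi}$, choose $q$ so that

$$\sum_{i\in\mathcal E_\pi}q_i-H=(L+1)\overline A, \tag{5}$$

where $\mathcal E_\pi$ consists of all items of $E_{0,\pi},\dots,E_{L,\pi}$, including both tokens of each pair.

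The tags of reset and equation routes are rigid. The tag of a variable route $V$ has storage limit $q(1+w_V/2)$, with one exception. For $V=V_{n,0}$ the limit is $q(1+\theta w_V/4)$. This is the one variable tank.

The nominal sizes in $\mathcal E_\pi$ sum to $(L+1)\overline A$. It follows that every item satisfies

$$q_i\le\overline X_i,\qquad q_i=m_i+O(\epsilon),\qquad \overline X_i=m_i+O(\epsilon). \tag{6}$$

Through Section 4.3, implied constants are independent of $\epsilon$. They never depend on $\theta$ or on the schedule. We take $\epsilon$ small enough that $1/2\le q_i\le\overline A$ and $\overline X_i\le1.01q_i$. Finally, put

$$\rho_0=\frac1{\overline A}\sum_i\lambda_i+\sum_i\frac1{p_i}.$$

**Lemma 2.** *A set of items has total nominal size $\overline A$ if and only if it is the item set of a route, for some choice of that route's tokens.*

*Proof.* Each tag has nominal size at least $0.99\overline A$, and the small items total $0.01\overline A$. A set of total $\overline A$ therefore contains exactly one tag. Sums of nominal sizes of small items have no carries in base $B$. Hence the remaining size determines the small items, apart from the choice within each token pair. The converse holds by construction. □

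### 4.2 From Orbits to Schedules

**Lemma 3.** *Every solution of (3) with $0\le y_n^k\le\theta$ for all $k$ gives a schedule of cost $\rho_0$ with timetable (4). For a switch row $r$, route $E_{r,k}$ serves its smaller token at time $2k+1$ exactly when $e_r^k=1$. A periodic solution gives a cyclic schedule.*

*Proof.* Assign the tokens as stated, sending the other token of each pair on $E_{0,k}$. Each rigid item is empty at every visit and receives $q_i$. Each carrier of $V_{j,k}$ follows Section 1.1, centered at time $2k$, with $y=y_j^k$.

The tag of $V=V_{j,k}$ receives $q_i$ when its stock is $\lambda_iw_V(1-y_j^k)$. For $V_{n,0}$ use the stock $\lambda_iw_V(\theta-y_n^k)$ instead. These stocks satisfy flow balance and the storage limits.

Let $H_k=\sum m_iw_iy_{j(i)}^k$, summed over the carriers of parity $k$, where $j(i)$ is the variable of carrier $i$. Then $|H_k|\le H$. At time $2k+1$ the buffer has stock $H-H_k$ and receives $q_i+H_k-H_{k+1}$. This is feasible as well.

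It remains to check that all vehicles are full. For reset and variable routes, this is the definition of their tags. By (1), the load of $E=E_{r,k}$ with $r\ge1$ is

$$\overline A+\epsilon\gamma(E)\,\big(Py^{k+1}-Qy^k-b-e^k\big)_r=\overline A. \tag{7}$$

At time $2k+1$ the carriers together receive $\sum m_i-H+H_{k+1}-H_k$. The buffer cancels the last two terms. By (5), the $L+1$ equation routes carry $(L+1)\overline A$ in total, so $E_{0,k}$ is full too.

Vehicles are thus dispatched at rate $\sum_i\lambda_i/\overline A$, and item $i$ is visited at rate $1/p_i$. The cost is $\rho_0$. □

Every trip in this schedule serves an item that has just run out. It is therefore also a trajectory of the decision process underlying (P) and (D).

### 4.3 A Lower Bound for All Schedules

Call a replenishment *regular* if its support is the item set of a route and $a_i\ge0.99q_i$ on that support. A *block* is a maximal sequence of consecutive regular replenishments in the part of the schedule under consideration. Its *interior* is the part more than 20 time units from both ends.

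Suppose item $i$ receives amounts $a$ and $a'$ at consecutive visits, at times $t\le t'$. Feasibility gives

$$\frac{a+a'-\overline X_i}{\lambda_i}\le t'-t\le\frac{\overline X_i}{\lambda_i}. \tag{8}$$

Within a block, visits to $i$ are thus between $0.97p_i$ and $1.01p_i$ apart. Applied to the tags, this shows that each route recurs after between $3.88$ and $4.04$ time units. In particular, a block has $O(1)$ replenishments outside its interior.

Feasibility is preserved by *time reversal*, which replaces the stock path $x(t)$ by $\overline X-x(-t)$ and keeps all delivered amounts. We may therefore analyze each block in either direction. Call the visits to the clock *ticks*.

**Lemma 4.** *After reversing time if necessary, the ticks of a block can be numbered consecutively, with times $T_l$, so that the following hold in its interior.*

*(a) Tick $2k$ is on $R_k$, and tick $2k+1$ is on $E_{0,k}$.*

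*(b) Route $E_{r,\pi}$ runs once within $0.08$ of each $T_{2k+1}$ with $k\equiv\pi$, and at no other time.*

*(c) From tick $2k-2$ through tick $2k+2$, a carrier of parity $k$ has exactly five visits. In order, they are on a reset, an equation, a variable, an equation and a reset route.*

*Proof.* Four consecutive ticks span at most $3.03$ time units, so they are on four different routes. Hence the routes of the ticks repeat with period 4.

Consecutive visits to a link are also on different routes. Thus $E_{r,0}$ and $E_{r',1}$ alternate, with gaps in $[1.94,2.02]$. In particular, $E_{0,0}$ and $E_{0,1}$ are two ticks apart. The cyclic order of the ticks is therefore $R_0,E_{0,0},R_1,E_{0,1}$ or its reverse, which gives (a).

Both $E_{r,k}$ and $E_{0,k}$ follow tick $2k-1$ after a gap in $[1.94,2.02]$. This gives (b).

For (c), parts (a) and (b) account for the reset and equation visits. The two equation visits are more than $1.01$ apart, so the variable route runs between them, within $1.09$ of $T_{2k}$. Any other run of that route is at least $2.79$ from $T_{2k}$, and so lies outside $[T_{2k-2},T_{2k+2}]$. □

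Define the *defect* of an irregular replenishment to be $D(a)=1$. For a regular one, put

$$D(a)=(\overline A-|a|)+\sum(\overline X_i-a_i).$$

The sum is over the rigid items of the route and, if it is a variable route, over its carriers. Thus $D\ge0$.

**Lemma 5.** *If $\epsilon$ is small enough, then every finite sequence of consecutive replenishments of every schedule satisfies*

$$\sum_n\big(1+|\operatorname{supp}(a_n)|\big)\ \ge\ \rho_0\sum_nt_n+\frac1{2\overline A}\sum_nD(a_n)-O(1). \tag{9}$$

*Proof.* Put

$$W(a)=1-\frac{|a|}{\overline A}+\sum_{i\in\operatorname{supp}(a)}\Big(1-\frac{a_i}{q_i}\Big).$$

Stocks are bounded, so $\sum a_n=\lambda\sum t_n+O(1)$. The left side of (9) is therefore $\rho_0\sum t_n+\sum W(a_n)+O(1)$. By (6), each term $1-a_i/q_i$ is at least $-O(\epsilon)$. We must show that these small negative terms cannot accumulate.

*Irregular replenishments.* We claim that they satisfy

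$$W(a)\ge1/\overline A-O(\epsilon). \tag{10}$$

If $a_i<0.99q_i$ for some item in the support, this follows from $\overline A\ge100$. Otherwise the support $I$ is not that of a route. Since $q_i\le\overline A$, Lemma 2 gives

$$\overline A\,W(a)\ge(\overline A-|a|)+\sum_{i\in I}|q_i-a_i|-O(\epsilon)\ge\Big|\overline A-\sum_{i\in I}m_i\Big|-O(\epsilon)\ge1-O(\epsilon).$$

*Blocks.* In one block, let $S_0=\sum(\overline A-|a|)$. For each item let $S_i=\sum(q_i-a_i)$, summed over its visits in the block. Then $S_0\ge0$, and $S_i\ge0$ for rigid items. We claim that for every item, however long the block,

$$S_i\ge-O(\epsilon). \tag{11}$$

Each term is at least $-O(\epsilon)$, so we may discard a bounded number of visits at each end. Suppose $N\ge2$ consecutive interior visits remain and span time $T$. They deliver at most $\overline X_i+\lambda_iT$. It therefore suffices to show that $T\le p_i(N-1)+O(\epsilon)$.

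The clock is rigid, so consecutive ticks are at most 1 apart. There are three kinds of nonrigid item.

- For a carrier, begin and end with a reset visit. By Lemma 4 these visits are ticks whose numbers differ by $N-1$, so $T\le N-1$.
- The buffer is visited at every second tick, so $T\le2(N-1)$.
- For the tag of a variable route $V$, choose a carrier on $V$. The first visit is at most $2(1+w_V)$ before that carrier's next reset. The last is at most $2(1+w_V)$ after its preceding reset. These two resets are $4(N-2)$ ticks apart, so $T\le4(N-1)+4w_V$.

This proves (11). Summing $W$ over the block gives

$$\sum W=\frac{S_0}{\overline A}+\sum_i\frac{S_i}{q_i}\ \ge\ \frac1{\overline A}\Big(S_0+\sum_{i\text{ rigid}}S_i\Big)-O(\epsilon).$$

On a variable route with tag $g$, the sum of $\overline X_i-a_i$ over the carriers equals $(\overline A-|a|)-(q_g-a_g)$. Applying (11) to these tags gives

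$$\sum D\le2S_0+\sum_{i\text{ rigid}}S_i+O(\epsilon).$$

Hence $\sum W\ge\sum D/(2\overline A)-O(\epsilon)$ on each block.

The number of blocks is at most one more than the number of irregular replenishments. For small $\epsilon$, half of the amount $1/\overline A$ in (10) covers both its own error and that of one block. This proves (9). □

We now fix such an $\epsilon$. From here on, implied constants may depend on it.

### 4.4 From Schedules to Orbits

In the interior of a block, define $y_j^k$ by writing the time of the run of $V=V_{j,k}$ near tick $2k$ as $T_{2k}+w_Vy_j^k$. These numbers are uniformly bounded, by Lemma 4. Define $e^k$ from the tokens as in Lemma 3, and let $\xi^k$ be the first $d$ coordinates of $y^k$. Let $\delta_k$ be the total defect within 10 time units of $T_{2k}$.

**Lemma 6.** *In the interior of a block, $(\xi^k,\xi^{k+1})$ is within $O(\delta_k)$ of $\Gamma$, and*

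$$z(\xi^k)\le\theta+O(\delta_k),\qquad e_1^k=f(\xi^k)+O(\delta_k).$$

*The equation visits near ticks $2k\pm1$ deliver to each carrier of $V_{j,k}$ the amounts (1) with $y=y_j^k$, up to $O(\delta_k)$.*

*Proof.* We work between ticks $2k-2$ and $2k+8$, and write $\approx$ for equality up to $O(\delta_k)$.

Every load is $\approx\overline A$, and every rigid item receives $\approx q_i$. By (8), consecutive ticks are $\approx1$ apart and consecutive visits to a link are $\approx2$ apart. So each equation route runs at a time $\approx$ that of its odd tick.

A carrier receives $\approx\overline X_i$ on its variable route, by the definition of $D$. The same holds on its reset route, because the storage limits on that route sum to $\overline A$. Its stock just before these visits is therefore $\approx0$. Lemma 4(c) and flow balance now give (1) up to $O(\delta_k)$.

The gaps on both sides of the variable visit are at most $1+w_i$. Hence all coordinates of $y^k,\dots,y^{k+3}$ are at most $1+O(\delta_k)$ in absolute value. The left side of (7) equals the actual load up to $O(\delta_k)$. Thus (3) holds up to $O(\delta_k)$ at steps $k$, $k+1$ and $k+2$. Lemma 1(b) gives every remaining assertion except the bound on the level.

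For that bound, let $k'$ be the even member of $\{k,k+1\}$. The tag of $V=V_{n,0}$ receives $\approx q$, since the vehicle and the tanks of its carriers are nearly full. By (8), the gap between its visits differs from 4 by at most $\theta w_V+O(\delta_k)$. Therefore

$$z(\xi^k)\approx z(\xi^{k'})\approx|y_n^{k'+2}-y_n^{k'}|\le\theta+O(\delta_k).\qquad\square$$

In particular, a two-sided schedule with zero defect yields an exact orbit of level at most $\theta$.

*Proof of Theorem 4.* A schedule of finite cost has infinite total duration, so Lemma 5 gives $J^*(\theta)\ge\rho_0$. By Lemmas 1(a) and 3, an orbit of level at most $\theta$ gives a schedule of cost $\rho_0$. This schedule is cyclic if the orbit is periodic.

Suppose $J^*(\theta)=\rho_0$, and take an optimal schedule. By (9), its defect per unit time tends to zero. For every $N$ there is then a time interval of length $N$ with total defect below $1/N$. It contains no irregular replenishment. Lemma 6 and compactness give an orbit of level at most $\theta$. This proves (a).

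In a decomposable schedule, each replenishment recurs at a positive rate. If the cost is $\rho_0$, then (9) forces every defect to be zero. Every route is used, because its tag must be served. The clock, links and carriers connect all the routes, so the partition has only one class. This proves (c).

Finally, extend a cyclic schedule of cost $\rho_0$ to both sides. A shift by its period maps ticks to ticks and preserves routes. The orbit given by Lemma 6 is therefore periodic, which completes (b). □

**Remark.** The costs need no fine tuning. Let $C_I=K_0+\sum_{i\in I}K_i$ with all $K_0,K_i\in[1,2]$. Weighting the terms of $W$ by these numbers loses only $O(\epsilon)$ per block or irregular replenishment. Theorems 1 and 4 therefore hold for all these costs, for a single small $\epsilon$, with $\rho_0=K_0\sum_i\lambda_i/\overline A+\sum_iK_i/p_i$.

## 5 Cyclic Schedules and Certificates of Optimality

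### 5.1 Cyclic Schedules

*Proof of Theorem 1.* The sets $[0,\alpha)$ and $(\beta,1]$ are effectively open. Apply Proposition 1 with $Z=[\alpha,1]$ and $O=(\beta,1]$. An orbit of level at most $\theta$ exists exactly when $\theta\ge\alpha$, and a periodic one exactly when $\theta>\beta$. Theorem 4 gives the result. □

In particular, Theorem 1(b) answers the decomposition question of Adelman and Klabjan (2005) negatively for this model.

*Proof of Theorem 2.* Apply Section 4 to the system of Proposition 2. Shorten by $\eta$ the distance between the tag of $E_{1,0}$ and the smaller token of that route. We choose $\eta$ below.

By Proposition 2(a) and Lemmas 1(a) and 3, there is a rational cyclic schedule of duration 4 that is feasible for $\theta=0$, and hence for all $\theta$. It never uses the short edge, so its cost is $\rho_0$.

Let $\theta>\beta$. Take the periodic orbit of level $\theta$ from Proposition 2(b), shifted so that $f(\xi^0)=1$. Its schedule uses the short edge at a positive rate, so $J^*(\theta)<\rho_0$.

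Now let $\theta\le\beta$, and take a finite part of any schedule. In the interior of a block, Lemma 6, inequality (2) and the Lipschitz property of $\varphi$ give

$$e_1^k\le\varphi(\xi^k)-\varphi(\xi^{k+1})+O(\delta_k).$$

Sum over $k$. The $\xi^k$ are bounded, and each defect enters only boundedly many of the $\delta_k$. So the block uses the short edge $O(1+\sum D)$ times, where the sum is over the block.

Each irregular replenishment has defect 1, uses the short edge at most once, and adds at most one block. The total number of uses is therefore at most $M_1(1+\sum_nD(a_n))$, for a constant $M_1\ge1$ independent of $\theta$ and of the schedule.

Choose a rational $\eta$ with $0<\eta\le1/(2\overline AM_1)$. By (9), the total cost after the savings is still at least $\rho_0\sum t_n-O(1)$. Hence $J^*(\theta)=\rho_0$. □

*Proof of Corollary 1.* Following Specker (1949), let $\alpha=\sum4^{-e}$, summed over the indices $e\ge1$ of the programs that halt. Then $0<\alpha\le1/3$, and $\alpha$ is lower semicomputable. It is not computable, because approximations to it determine its digits in base 4. Put $\beta=1-\alpha$.

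By Theorems 1 and 2, an algorithm for any of the three questions would compare rationals with $\alpha$, or rationals in $[1/2,1]$ with $\beta$. Bisection would then compute $\alpha$, a contradiction. □

**Corollary 2.** *In the family of Corollary 1(b), no computable function of rational $\theta$ bounds the number of replenishments in a shortest optimal cyclic schedule whenever one exists.*

*Proof.* The first-order theory of the real field is decidable (Tarski, 1951). So for each $N$ we can decide whether a cyclic schedule with at most $N$ replenishments has cost $\rho_0$. A computable bound would then decide whether $\theta>\beta$. □

### 5.2 The Infinite Linear Programs

A *certificate system* is an algorithm that reads a rational instance, a rational cyclic schedule and a finite string, and accepts only if the schedule is optimal. No bound is placed on its running time or on the length of the string.

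**Proposition 3.** *Take the family and schedule of Theorem 2, with $\beta$ noncomputable. For every certificate system there is a $\theta_0<\beta$ such that, for all rational $\theta\in(\theta_0,\beta]$, the schedule is optimal but has no accepted certificate.*

*Proof.* The rational $\theta$ with an accepted certificate can be enumerated, and none exceeds $\beta$. Let $\theta_0$ be their supremum, or 0 if there are none. This number is lower semicomputable. It cannot equal $\beta$, which is upper semicomputable and not computable. □

*Proof of Theorem 3(b).* Use the same family. As a certificate, take the form of a semialgebraic description of $u$, with its real coefficients left unspecified. Consider the statement that some choice of coefficients defines a bounded function $u$ for which $(\rho_0,u)$ is feasible in (D). This is a first-order sentence about the reals, so it is decidable. If it is true, then $J^*\ge\rho_0$ and the schedule is optimal. We thus have a certificate system, and Proposition 3 supplies the instance. □

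In these instances, no finite sum of piecewise linear ridge functions, each with finitely many pieces, is dual optimal. The same holds for any other semialgebraic class of value functions.

The last proof uses a standard diagonal set from computability theory; compare Jockusch and Soare (1972).

*Proof of Theorem 3(a).* Let $Z$ consist of the numbers $\sum_{e\ge1}2d_e3^{-e}$, with $d_e\in\{0,1\}$, such that $d_e$ differs from the output of program $e$ on input $e$ whenever that computation halts. This set is nonempty. Its complement is effectively open: enumerate the gaps of the Cantor set, and cover the points with a forbidden digit by small open intervals whenever a computation halts.

Apply Proposition 1 with $O=\emptyset$, and then Theorem 4 with $\theta=1$. The resulting instance has $J^*=\rho_0$.

Let $\mu$ be optimal in (P). By the balance constraint, $\mu/\mu(K)$ is the marginal of a stationary two-sided Markov chain $(x_n,a_n)$ with $x_{n+1}=s(x_n,a_n)$. Its paths are schedules, with $t_n=\tau(x_n,a_n)$. Take expectations in (9), divide by the number of steps, and pass to the limit. This gives $\int D\,d\mu=0$.

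Almost every path therefore has zero defect. Its vehicles are full and its stocks are bounded, so it covers the whole time axis. By Lemma 6 it yields an orbit, whose level lies in $Z$.

Choose $r$ with $P_{r1}>0$. Let $g$ be the tag of $E_{r,0}$, and let $i$ be the carrier on that route belonging to $P_{r1}$. Define the rational affine function $\ell$ by

$$a_i=m_i\big(1-w_i+w_i\,\ell(a)\big).$$

Time reversal preserves delivered amounts. So Lemma 6 shows that, $\mu$-almost everywhere, either $a_g=0$, or else $a_g=q_g$ and $\ell(a)\in Z$. The second event has measure $\int a_g\,d\mu/q_g=\lambda_g/q_g=1/4$.

For each $e$, construct a continuous, rational, piecewise linear function $\psi_e:\mathbb R\to[0,1]$ that equals the digit $d_e$ on the Cantor set. If $\mu$ were computable, we could approximate

$$\int\min\{a_g/q_g,\ \psi_e(\ell(a))\}\,d\mu$$

to within $1/16$. This integral is the measure of the part of the second event on which $d_e=1$. Output 1 if the approximation exceeds $1/8$, and 0 otherwise.

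The output digit has positive measure, so it is the $e$th digit of some point of $Z$. But this procedure is itself a program that halts on every input. At its own index, its output is the digit that $Z$ forbids. This is a contradiction. □

These results concern exact optimality, and they are consistent with the convergent approximations of Klabjan and Adelman (2007). The number of customers in our families is fixed but large. The construction uses both the vehicle capacity and the storage limits, and we make no claim about the uncapacitated problem with holding costs.
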